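# Robust Linear Regression: Preconditioning, Typical Models, and K-Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adversarial robustness of early-stopped, preconditioned gradient descent in linear regression when the generative model is drawn from a Gaussian prior. The preconditioner may depend on the attack norm, the feature covariance and the prior, but not on the model drawn. For every attack norm, we determine up to absolute constants the factor by which the best preconditioner can miss the optimal expected adversarial risk. It is the square of the K-convexity constant of the norm. In dimension $d$, this factor is of order $\log d$ for $\ell_1$ and $\ell_\infty$ attacks, is bounded for each fixed $\ell_p$ with $1<p<\infty$, and is of order $\log^2 d$ for the worst norm. The earlier guarantee, which is uniform over models, loses a factor of order $d$ for $\ell_\infty$ attacks. In our upper bound, one training run serves all attack strengths. Our lower bound holds even if the stopping time is chosen with knowledge of the model.

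## 1 Introduction

Small perturbations of a test input can ruin an accurate predictor (Szegedy et al., 2014). In linear regression under Euclidean attacks there is a cheap remedy. The most robust linear predictor is a ridge estimator (Xing et al., 2021), and early-stopped gradient descent (GD) matches it up to a constant (Scetbon and Dohmatob, 2023).

For other attack norms, Scetbon and Dohmatob (2023) proposed GD+, which multiplies the features by a matrix $M$ before running GD. They proved that its path comes within a factor $1.6862\,\kappa^2$ of the optimal adversarial risk, where $\kappa$ is the distortion between the dual of the attack norm and the Euclidean norm defined by $M$. This settles Mahalanobis attacks. For $\ell_p$ attacks, however, $\kappa^2\ge d^{|1-2/p|}$ for every $M$. Their constant-factor results for such attacks require either a condition on the generative model, or uncorrelated features and an $M$ built from the robust solution itself.

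We ask what happens when $M$ only has to work for *typical* generative models. Given a Gaussian prior on the model, how robust can GD+ be, and which property of the attack norm decides this?

### 1.1 Summary of main contributions

– **The price of GD+, for every norm.** In the worst case over covariances and Gaussian priors, the best preconditioner loses a factor $\Theta(K^2)$, where $K$ is the K-convexity constant of the attack norm (Theorem 3.1). For $\ell_\infty$ attacks this is $\Theta(\log d)$, whereas plain GD can lose a factor of order $d$ (Proposition 3.4).

– **One path matches all linear rules.** For a single attack strength, we give a formula for a suitable preconditioner (Proposition 4.1). We then construct one GD+ path that matches every linear function of the model, in both error and norm, up to absolute constants (Theorem 4.2).

– **An obstruction inside every norm.** Every finite-dimensional normed space has a nearly Euclidean quotient, of dimension at least of order $K^2$, on which linear right inverses lose at least a factor of order $K$ (Theorem 5.1). This yields a regression problem on which no preconditioner and no stopping rule improves on the order $K^2$ (Proposition 5.2).

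### 1.2 Related Work

Ribeiro and Schön (2023) study the adversarial risk of linear predictors under $\ell_p$ attacks. Dohmatob and Scetbon (2023) show that, for any norm, a proximal map of the generative model is optimal up to a constant. That map is nonlinear in general, while every GD+ iterate is linear in the model.

For the ordinary risk, early stopping is compared with ridge regression by Ali et al. (2019) and Wu et al. (2025). Amari et al. (2021) study preconditioning under a prior on the model. Wegel et al. (2025) treat non-Euclidean geometries by mirror descent, which makes the dynamics nonlinear.

K-convexity was introduced by Maurey and Pisier (1976). Replacing a function of a Gaussian vector by its linear part, at the cost of a factor $K$, is a classical device (Figiel and Tomczak-Jaegermann, 1979; Pisier, 1989). Creutzig (2002) gives related comparisons of linear and nonlinear approximation of Gaussian measures. The closest use in learning is by Kur and Bizeul (2026, Section 4.6), who linearize the minimum-norm interpolator in this way.

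We use the same device in the first step of Proposition 4.1. It yields a different linear map for each attack strength. It does not place these maps on a training path, and it gives no lower bound. Those are the two problems solved here. A qualitative link between K-convexity and projections onto Euclidean subspaces is known (Figiel and Tomczak-Jaegermann, 1979; Pisier, 1982), but we are not aware of an earlier form of the quantitative Theorem 5.1.

### 1.3 Outline of Manuscript

Section 2 fixes the setting and Section 3 states the main result. Sections 4 and 5 present its upper and lower halves. The proofs are in the supplementary material.

## 2 Preliminaries

**Notations.** The attack norm on $\mathbb R^d$ is $\|\cdot\|$, its dual is $\|\cdot\|_\star$, and $\|w\|_\Sigma^2:=w^\top\Sigma w$. The operator, Frobenius and trace norms are $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_{tr}$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $c_0:=\sqrt{2/\pi}$. The letter $g$ denotes a standard Gaussian vector. For a matrix $V$ with $d$ rows, set
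$$\ell(V):=\big(\mathbb E\|Vg\|_\star^2\big)^{1/2}.$$
This is a norm. It satisfies $\ell(VS)\le\ell(V)\|S\|_{op}$ for square $S$, because contractions are convex combinations of orthogonal matrices.

### 2.1 Problem Setup

We work in the population regime. The features are $x\sim N(0,\Sigma)$, the regression function is $x^\top w_0$, and the generative model is $w_0\sim N(0,\Gamma)$. Both $\Sigma$ and $\Gamma$ are positive definite. The adversarial risk of $w$ at strength $r>0$ is (Scetbon and Dohmatob, 2023)
$$
\begin{aligned}
E(w,w_0,r)&:=\mathbb E_x\sup_{\|\delta\|\le r}\big((x+\delta)^\top w-x^\top w_0\big)^2\\
&=\|w-w_0\|_\Sigma^2+r^2\|w\|_\star^2+2c_0r\|w-w_0\|_\Sigma\|w\|_\star ,
\end{aligned}
$$
and $E_{opt}(w_0,r):=\min_wE(w,w_0,r)$. We use the proxy of Dohmatob and Scetbon (2023),
$$\bar E(w,w_0,r):=\|w-w_0\|_\Sigma^2+r^2\|w\|_\star^2,\qquad \bar E\le E\le(1+c_0)\bar E. \tag{1}$$
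Its unique minimizer in $w$ is denoted $\hat w_r(w_0)$.

Given an invertible $M$, GD+ runs gradient flow from zero on the ordinary risk with features $Mx$. In the original coordinates, its predictor at time $t\in[0,\infty]$ is
$$w_M(t):=\big(I-e^{-tM^\top M\Sigma}\big)w_0 .$$
We define the *price of GD+* for the attack norm as
$$\Pi(\|\cdot\|):=\sup_{\Sigma,\Gamma}\ \inf_M\ \sup_{r>0}\ \frac{\inf_t\mathbb E\,E(w_M(t),w_0,r)}{\mathbb E\,E_{opt}(w_0,r)},$$
where the expectations are over $w_0$. The benchmark in the denominator is optimized separately for each $w_0$.

### 2.2 The K-Convexity Constant

The linear part of a map $f:\mathbb R^N\to\mathbb R^d$, square-integrable for the Gaussian measure, is
$$(Qf)(y):=\mathbb E[f(g)g^\top]\,y.$$
The Gaussian *K-convexity constant* $K$ is the smallest number such that, for all $N$ and $f$,
$$\mathbb E\|Qf(g)\|_\star^2\le K^2\,\mathbb E\|f(g)\|_\star^2 .$$
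One has $K\ge1$, with equality for Mahalanobis norms. Since $Q$ is self-adjoint, a norm and its dual have the same constant.

Every norm on $\mathbb R^d$ satisfies $K\lesssim\log(2d)$ (Pisier, 1989, Chapter 2), and some norms attain this order (Bourgain, 1984). Bourgain uses the version of $K$ defined with random signs, which is equivalent up to absolute constants; see Iyer et al. (2020).

## 3 The Price of GD+ for Typical Models

**Theorem 3.1.** *For every $d$ and every attack norm on $\mathbb R^d$,*
$$\Pi(\|\cdot\|)\asymp K^2 .$$
*More precisely:*

*(a) For all $\Sigma,\Gamma$ there is an invertible $M$ such that, for each $r>0$, some deterministic $t\in[0,\infty]$ satisfies*
$$\mathbb E\,E(w_M(t),w_0,r)\lesssim K^2\,\mathbb E\,E_{opt}(w_0,r).$$

*(b) There are $\Sigma,\Gamma$ such that every invertible $M$ satisfies*
$$\mathbb E\inf_{t\ge0}E(w_M(t),w_0,1)\gtrsim K^2\,\mathbb E\,E_{opt}(w_0,1).$$

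In (a), $M$ does not depend on $r$, and $t$ does not depend on $w_0$. Part (b) allows both dependencies, so neither changes the order of the price.

**Corollary 3.2.** *Let $p\in[1,\infty]$ and $1/p+1/q=1$. Then*
$$\Pi(\|\cdot\|_p)\asymp\min\{\max(p,q),\ \log(2d)\},\qquad \sup_{\|\cdot\|}\Pi(\|\cdot\|)\asymp\log^2(2d).$$

The upper bound also applies to most individual models.

**Corollary 3.3.** *Fix $r>0$ and $\varepsilon\in(0,1/2)$, and take $M,t$ from Theorem 3.1(a). With probability at least $1-\varepsilon$,*
$$E(w_M(t),w_0,r)\lesssim K^2\varepsilon^{-2}\log(1/\varepsilon)\,E_{opt}(w_0,r).$$

Averaging over the model does not give such bounds without preconditioning.

**Proposition 3.4.** *Consider $\ell_\infty$ attacks with $r=d^{-1/2}$ and $\Gamma=I$. For all large $d$ there is $\Sigma$ such that $\mathbb E\,E_{opt}(w_0,r)\lesssim1/d$, while plain GD satisfies $\mathbb E\inf_tE(w_I(t),w_0,r)\gtrsim1$.*

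## 4 Constructing the Preconditioner

### 4.1 One Attack Strength: An Explicit Formula

Regress the robust solution on the generative model, that is, set
$$T_r:=\mathbb E\big[\hat w_r(w_0)\,w_0^\top\big]\,\Gamma^{-1}.$$
This matrix can be estimated without labels, by sampling from the prior and solving one convex problem per sample.

**Proposition 4.1.** *The matrix $-\log(I-T_r)\,\Sigma^{-1}$ is well defined, symmetric and positive definite. If $M$ is its square root, then $w_M(1)=T_rw_0$ and*
$$\mathbb E\,E(w_M(1),w_0,r)\le(1+c_0)K^2\,\mathbb E\,E_{opt}(w_0,r).$$

### 4.2 All Attack Strengths: One Path Suffices

The matrices along a GD+ path commute with each other, whereas the $T_r$ need not. Up to constants, this restriction costs nothing.

**Theorem 4.2.** *For every attack norm and all $\Sigma,\Gamma$, there is an invertible $M$ with the following property. For every $T\in\mathbb R^{d\times d}$ there is $t\in[0,\infty]$ such that*
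$$\mathbb E\|w_M(t)-w_0\|_\Sigma^2\le4\,\mathbb E\|Tw_0-w_0\|_\Sigma^2,\qquad \mathbb E\|w_M(t)\|_\star^2\lesssim\mathbb E\|Tw_0\|_\star^2 .$$

The proof takes the best linear rules at geometrically increasing norm budgets, and gives each increment its own matrix of learning rates. A fixed-point argument tunes these matrices so that the interference between two budgets decays geometrically with their separation.

Theorem 3.1(a) follows by taking $T=T_r$ and using (1) and Proposition 4.1.

## 5 Sub-optimality of GD+ Under General Attacks

### 5.1 A Euclidean Quotient Without Good Linear Inverses

**Theorem 5.1.** *There is an absolute constant $C_1$ such that, for every norm on $\mathbb R^d$, there are a positive integer $n\gtrsim K^2$ and a matrix $A\in\mathbb R^{n\times d}$ satisfying:*

*(i) every $z\in\mathbb R^n$ equals $Aw$ for some $w$ with $\|w\|_\star\le C_1\|z\|_2$;*

*(ii) every $L\in\mathbb R^{d\times n}$ with $AL=I_n$ has $\ell(L)\ge n$.*

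Thus the equation $Aw=g$ has solutions of mean squared norm $O(n)$, but any solution that is linear in $g$ has mean squared norm at least $n^2$.

### 5.2 Model-Dependent Stopping Does Not Help

Theorem 5.1 does not yet give Theorem 3.1(b), because a stopping time that depends on $w_0$ makes the output nonlinear. We limit this nonlinearity by giving the prior a large variance along $\ker A$.

Complete $z=Aw$ to linear coordinates $w=(z,v)\in\mathbb R^n\times\mathbb R^{d-n}$. For $\lambda>0$, define $\Sigma$ and $\Gamma$ by
$$\|w\|_\Sigma^2=\lambda^2\|z\|_2^2+\frac{\|v\|_2^2}{d\lambda^2},\qquad w_0=(g,\lambda\xi), \tag{2}$$
where $g$ and $\xi$ are independent standard Gaussian vectors.

**Proposition 5.2.** *For all sufficiently large $\lambda$, one has $\mathbb E\,E_{opt}(w_0,1)\lesssim n$, and every invertible $M$ satisfies*
$$\mathbb E\inf_{t\ge0}E(w_M(t),w_0,1)\ge n^2/10 .$$

Since $n\gtrsim K^2$, this proves Theorem 3.1(b).

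## 6 Concluding Remarks

For Gaussian generative models, the robustness attainable by preconditioning and early stopping is determined by the K-convexity constant of the attack norm. Norms that are polynomially far from Euclidean can therefore still be handled with a constant or logarithmic loss.

The results concern the population regime and a known prior. We have not optimized the constants, and the instances (2) are badly conditioned. The preconditioner of Theorem 4.2 comes from Brouwer's theorem, and we leave its efficient computation open.

---

# Supplementary Material

**Whitening.** Let $S$ be a square matrix with $S^\top S=\Sigma$. The change of variables $w\mapsto Sw$ turns $\|\cdot\|_\Sigma$ into $\|\cdot\|_2$. It turns $\|\cdot\|_\star$ into an isometric norm, which has the same $K$. The GD+ matrix becomes $I-e^{-tP}$, where $P=SM^\top MS^\top$ ranges over all positive definite matrices.

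## A Proofs of the Results of Section 4

We use whitened coordinates and write $w_0=Ug$ with $U$ invertible.

### A.1 Proof of Proposition 4.1: An Explicit Preconditioner

The linear part of $g\mapsto\hat w_r(Ug)$ is $g\mapsto T_rUg$. For the Euclidean norm, $Q$ is an orthogonal projection that fixes linear maps. Together with the definition of $K$, this gives
$$\mathbb E\|T_rw_0-w_0\|_2^2\le\mathbb E\|\hat w_r(w_0)-w_0\|_2^2,\qquad \mathbb E\|T_rw_0\|_\star^2\le K^2\,\mathbb E\|\hat w_r(w_0)\|_\star^2 .$$
By (1), $T_rw_0$ satisfies the stated risk bound.

The map $\hat w_r$ is a proximal map, so it is 1-Lipschitz and is the gradient of a convex function (Moreau, 1965). Its Jacobian exists almost everywhere and is symmetric with eigenvalues in $[0,1]$. Gaussian integration by parts gives $T_r=\mathbb E\nabla\hat w_r(w_0)$. Hence $T_r$ is symmetric and $0\preceq T_r\preceq I$.

Suppose $T_ru=0$ with $u\ne0$. Then $(\nabla\hat w_r)u=0$ almost everywhere, so $\hat w_r(u)=\hat w_r(0)=0$. In the same way, $T_ru=u$ gives $\hat w_r(u)=u$. Both are impossible, since
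$$s\mapsto\bar E(su,u,r)=(1-s)^2\|u\|_2^2+s^2r^2\|u\|_\star^2$$
is minimized strictly between $0$ and $1$.

So $P=-\log(I-T_r)$ is positive definite and $I-e^{-P}=T_r$. Undoing the whitening gives the formula for $M^\top M$. ∎

### A.2 Proof of Theorem 4.2: One Path Matches All Linear Rules

Put $W(t):=(I-e^{-tP})U$. We construct $P\succ0$ such that, for every $V\in\mathbb R^{d\times d}$, some $t\in[0,\infty]$ satisfies
$$\|U-W(t)\|_F\le2\|U-V\|_F,\qquad \ell(W(t))\le3840\,\ell(V). \tag{3}$$
The theorem is the case $V=TU$.

**Step 1: Norm budgets.** We discretize geometrically, as is usual in interpolation theory. Let $b_j:=64^{j-m}\ell(U)$ for $0\le j\le m$. Here $m\ge2$ is so large that $\ell(V)\le b_0$ implies $\|V\|_F\le\|U\|_F/2$.

Set $V_0:=0$. For $j\ge1$, let $V_j$ minimize $\|U-V\|_F$ subject to $\ell(V)\le b_j$. The errors $a_j:=\|U-V_j\|_F$ are nonincreasing, positive for $j<m$, and zero for $j=m$. The increments $D_j:=V_j-V_{j-1}$ sum to $U$ and satisfy
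$$\|D_j\|_F\le2a_{j-1},\qquad \ell(D_j)\le2b_j .$$
From now on $1\le j\le m$ and $1\le k<m$. Define
$$s_j:=256^j,\qquad t_k:=s_k/a_k^2,\qquad \omega_{jk}:=\tfrac1{10}\,2^{|j-k|}\,64^{j-k}.$$

**Step 2: A family of preconditioners.** Let $\mathcal D$ be the set of tuples $(\Lambda_1,\dots,\Lambda_m)$ of symmetric $d\times d$ matrices with $\Lambda_j\succeq I/d$ and $\operatorname{tr}\Lambda_j\le s_j$. It is nonempty, compact and convex. For such a tuple, put
$$P:=\sum_jD_j\Lambda_j^{-1}D_j^\top,\qquad Y_k:=\int_0^{t_k}e^{-\tau P}U\,d\tau .$$
Since $\ker P=\bigcap_j\ker D_j^\top\subseteq\ker U^\top=\{0\}$, we have $P\succ0$.

Let $R:=(I+t_kP)^{-1}U$ and $Z_k:=\langle R,U\rangle_F$. Substituting $U=R+t_kPR$ gives
$$Z_k=\|R\|_F^2+t_k\sum_j\|\Lambda_j^{-1/2}D_j^\top R\|_F^2 .$$
Substituting $U=(U-V_k)+\sum_{j\le k}D_j$ instead, and applying Cauchy–Schwarz, gives
$$Z_k=\langle R,U-V_k\rangle_F+\sum_{j\le k}\big\langle\Lambda_j^{-1/2}D_j^\top R,\Lambda_j^{1/2}\big\rangle_F\le\sqrt{Z_k}\,\Big(a_k^2+\frac1{t_k}\sum_{j\le k}s_j\Big)^{1/2}.$$
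Thus $Z_k\le3a_k^2$.

Let $\varphi(y):=(1-e^{-y})/y$, so that $Y_k=t_k\varphi(t_kP)U$. For $y>0$ we have $e^{-2y}\le1/(1+y)$, and both $\varphi(y)^2$ and $y\varphi(y)^2$ are at most $2/(1+y)$. Applying these inequalities to the eigenvalues of $t_kP$ yields
$$\|U-W(t_k)\|_F^2\le3a_k^2,\qquad \|Y_k\|_F^2\le6t_k^2a_k^2,\qquad \operatorname{tr}(Y_k^\top PY_k)\le6s_k. \tag{4}$$

**Step 3: A fixed point.** Let $B_{jk}:=D_j^\top Y_k$. Consider the following continuous update on $\mathcal D$, which resembles full-matrix AdaGrad (Duchi et al., 2011):
$$\Lambda_j':=\Big(d^{-2}I+\sum_k\omega_{jk}^2B_{jk}B_{jk}^\top\Big)^{1/2}.$$
We check that it maps $\mathcal D$ into itself. Clearly $\Lambda_j'\succeq I/d$. For $k\ge j$, the last bound in (4) gives
$$\|B_{jk}\|_{tr}\le\|\Lambda_j^{1/2}\|_F\,\|\Lambda_j^{-1/2}D_j^\top Y_k\|_F\le\sqrt{6s_js_k}=\sqrt6\,s_j\,16^{k-j}.$$
For $k<j$, the middle bound and $a_{j-1}\le a_k$ give
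$$\|B_{jk}\|_{tr}\le\|D_j\|_F\|Y_k\|_F\le2\sqrt6\,s_k=2\sqrt6\,s_j\,256^{k-j}.$$
The trace of $\Lambda_j'$ is the trace norm of the block row $[I/d,\ \omega_{j1}B_{j1},\dots,\omega_{j,m-1}B_{j,m-1}]$. By the triangle inequality,
$$\operatorname{tr}\Lambda_j'\le1+\frac{\sqrt6\,s_j}{10}\Big(\sum_{k\ge j}2^{j-k}+2\sum_{k<j}2^{k-j}\Big)\le1+0.98\,s_j\le s_j .$$
Brouwer's theorem provides a fixed point, and we take the corresponding $P$.

At the fixed point, $\omega_{jk}^2B_{jk}B_{jk}^\top\preceq\Lambda_j^2$, so $\|\Lambda_j^{-1}B_{jk}\|_{op}\le1/\omega_{jk}$. Since $W(t_k)=PY_k=\sum_jD_j\Lambda_j^{-1}B_{jk}$,
$$\ell(W(t_k))\le\sum_j\frac{2b_j}{\omega_{jk}}=20\,b_k\sum_j2^{-|j-k|}\le60\,b_k. \tag{5}$$

**Step 4: Choosing the time.** If $\ell(V)\le b_0$, then (3) holds at $t=0$. If $\ell(V)>b_{m-1}$, it holds at $t=\infty$. Otherwise $b_{k-1}<\ell(V)\le b_k$ for some $1\le k<m$. Then $a_k\le\|U-V\|_F$ and $b_k\le64\,\ell(V)$, so (4) and (5) give (3) at $t=t_k$. ∎

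## B Proofs of the Results of Section 5

### B.1 Proof of Theorem 5.1: Construction of the Quotient

We first show that $O(K^2)$ variables suffice to witness the constant $K$, and then apply Dvoretzky's theorem.

By the definition of $K$ and duality, there are $f,h:\mathbb R^N\to\mathbb R^d$ with
$$\mathbb E\|f(g)\|_\star^2=\mathbb E\|h(g)\|^2=1,\qquad \mathbb E\langle Qf(g),h(g)\rangle\ge K/2 .$$
For $s\in[-1,1]$, let $\psi(s):=\mathbb E\langle f(g),h(g')\rangle$, where $g,g'$ are jointly Gaussian standard vectors with cross-covariance $sI$. Then $|\psi|\le1$. The Hermite expansion gives an absolutely convergent series $\psi(s)=\sum_{k\ge0}\psi_ks^k$, with
$$\psi_1=\mathbb E\langle Qf(g),h(g)\rangle\in[K/2,K].$$

**Step 1: The odd part of $\psi$ is nearly linear at scale $1/K$.** We use a standard tensorization argument. For $k\ge1$, put
$$\tilde f(y_1,\dots,y_k):=f\big((y_1+\dots+y_k)/\sqrt k\big),$$
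and define $\tilde h$ likewise. If $(g_i,g_i')$ are independent pairs as above with correlations $s_i$, then
$$\mathbb E\big\langle\tilde f(g_1,\dots,g_k),\tilde h(g_1',\dots,g_k')\big\rangle=\psi\Big(\frac{s_1+\dots+s_k}k\Big).$$
Compare the coefficients of $s_1\cdots s_k$. On the right it is $\psi_k\,k!/k^k$. On the left it is $\mathbb E\langle Q_1\cdots Q_k\tilde f,\tilde h\rangle$, where $Q_i$ applies $Q$ in the variable $y_i$. By Fubini, each $Q_i$ has norm at most $K$. Hence
$$|\psi_k|\le K^kk^k/k!\le(eK)^k .$$

Let $\psi_{odd}(s):=(\psi(s)-\psi(-s))/2$. If $K|s|\le1/(2e)$, summing the series gives $|\psi_{odd}(s)-\psi_1s|\le2e^3K^3|s|^3$. Otherwise, this difference is at most $1+K|s|\le(8e^3+4e^2)K^3|s|^3$. In both cases,
$$|\psi_{odd}(s)-\psi_1s|\le200\,K^3|s|^3. \tag{6}$$

**Step 2: Restriction to $O(K^2)$ variables.** Let $m:=\lceil2400K^2\rceil$. Let $\theta,\theta'$ be independent and uniform on the unit sphere of $\mathbb R^m$. The variable $s:=\langle\theta,\theta'\rangle$ is symmetric, with $\mathbb Es^2=1/m$ and $\mathbb Es^4<3/m^2$.

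Let $G$ be an independent $N\times m$ standard Gaussian matrix. Set $F(\theta):=f(G\theta)$ and $H(\theta):=h(G\theta)$. Given $\theta,\theta'$, the vectors $G\theta$ and $G\theta'$ are standard Gaussian with cross-covariance $sI$. By (6),
$$m\,\mathbb E\big[s\,\langle F(\theta),H(\theta')\rangle\big]=m\,\mathbb E[s\,\psi_{odd}(s)]>\frac K2-\frac{600K^3}m\ge\frac K4 .$$
Also $\mathbb E\|F(\theta)\|_\star^2=\mathbb E\|H(\theta)\|^2=1$. So for some realization of $G$, which we now fix,
$$m\,\mathbb E_{\theta,\theta'}\big[s\,\langle F(\theta),H(\theta')\rangle\big]>\frac K8\Big(\mathbb E_\theta\|F(\theta)\|_\star^2+\mathbb E_\theta\|H(\theta)\|^2\Big).$$
In particular, neither $F$ nor $H$ is almost everywhere zero. Rescale them so that $\mathbb E_\theta\|F(\theta)\|_\star^2=\mathbb E_\theta\|H(\theta)\|^2=1$. By the arithmetic–geometric mean inequality, the rescaled functions satisfy
$$m\,\mathbb E_{\theta,\theta'}\big[\langle\theta,\theta'\rangle\langle F(\theta),H(\theta')\rangle\big]\ge K/4. \tag{7}$$

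**Step 3: Property (i).** Define $A_0:\mathbb R^d\to\mathbb R^m$ by
$$A_0w:=\sqrt m\,\mathbb E_\theta[\langle w,H(\theta)\rangle\,\theta].$$
The functions $\sqrt m\,\theta_i$ are orthonormal, so Bessel's inequality gives $\|A_0w\|_2\le\|w\|_\star$. By duality, the seminorm $\rho(y):=\|A_0^\top y\|$ is at most $\|y\|_2$.

Inequality (7) reads $\sqrt m\,\mathbb E\langle A_0^\top\theta,F(\theta)\rangle\ge K/4$. By Cauchy–Schwarz and $m\le2401K^2$,
$$\bar\rho:=\mathbb E\rho(\theta)\ge\mathbb E\rho(\theta)^2\ge\frac{K^2}{16m}\ge196^{-2}.$$
We now use Dvoretzky's theorem in the form of Milman (1971); see also Pisier (1989, Chapter 4). It states that a seminorm $\rho\le\|\cdot\|_2$ on $\mathbb R^m$ with spherical mean $\bar\rho>0$ satisfies $\rho\ge(\bar\rho/2)\|\cdot\|_2$ on a nonzero subspace of dimension $n\gtrsim\bar\rho^2m$. Here this gives $n\gtrsim K^2$.

Let the columns of $O\in\mathbb R^{m\times n}$ be an orthonormal basis of that subspace, and set $A:=O^\top A_0$. The compact convex set $\{Aw:\|w\|_\star\le1\}$ has support function $y\mapsto\rho(Oy)$. It therefore contains the Euclidean ball of radius $\bar\rho/2$, which proves (i).

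**Step 4: Property (ii).** If $AL=I_n$, then
$$n=\operatorname{tr}(O^\top A_0L)=\sqrt m\,\mathbb E\langle LO^\top\theta,H(\theta)\rangle\le\big(m\,\mathbb E\|LO^\top\theta\|_\star^2\big)^{1/2}=\ell(L).$$
The last equality follows from the polar decomposition of a standard Gaussian vector in $\mathbb R^m$. ∎

### B.2 Proof of Proposition 5.2: Lower Bound for Arbitrary Stopping Rules

**The optimal risk.** By (i), there is $w=(g,v)$ with $\|w\|_\star\le C_1\|g\|_2$. Then $\|v\|_2\le C'\|g\|_2$, where $C'$ depends on the norm and the coordinates but not on $\lambda$ or $g$. So
$$\bar E(w,w_0,1)\le2\|\xi\|_2^2/d+2C'^2\|g\|_2^2/\lambda^2+C_1^2\|g\|_2^2 .$$
By (1), $\mathbb E\,E_{opt}(w_0,1)\lesssim n$ for large $\lambda$.

For the second claim, we argue by contradiction. By (1), its failure gives a sequence $\lambda\to\infty$ and matrices $M=M_\lambda$ with $\mathbb E\inf_t\bar E(w_M(t),w_0,1)\le n^2/10$. We use the same $(g,\xi)$ for all $\lambda$.

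**Step 1: The dynamics.** Whiten by $(z,v)\mapsto(\lambda z,v/(\lambda\sqrt d))$, so that $w_0$ becomes $y_0:=(\lambda g,\xi/\sqrt d)$. Let $u_i=(\alpha_i,\beta_i)\in\mathbb R^n\times\mathbb R^{d-n}$, $1\le i\le d$, be an orthonormal eigenbasis of $P$, with eigenvalues $\mu_i>0$. Set
$$\phi_i:=1-e^{-t\mu_i},\qquad l_i:=-\lambda^2\sqrt d\,\alpha_i,\qquad \eta_i:=e^{-t\mu_i}\langle u_i,y_0\rangle .$$
Write $w_M(t)=(z,v)$. Its whitened coordinate along $u_i$ is $\phi_i\langle u_i,y_0\rangle$. Multiplying by $\lambda\sqrt d$ and rearranging gives
$$\beta_i^\top v=(1-\phi_i)\,l_i^\top g+\phi_i\,\lambda\,\beta_i^\top\xi+l_i^\top(z-g). \tag{8}$$
The whitened residual is $\sum_i\eta_iu_i$. Its second block gives
$$(\xi-v/\lambda)/\sqrt d=\sum_i\eta_i\beta_i. \tag{9}$$

**Step 2: Deterministic limits.** Pass to a subsequence along which each $u_i$ converges to some $(\bar\alpha_i,\bar\beta_i)$. Let $J:=\{i:\bar\alpha_i\ne0\}$. The vectors $\bar\beta_i$ with $i\notin J$ are orthonormal. Let $\mathcal B$ be their orthogonal complement in $\mathbb R^{d-n}$. By compactness, we may also assume the following.

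- For each $i\notin J$, either $l_i$ converges to some $\bar l_i$, or $\|l_i\|_2\to\infty$ and $l_i/\|l_i\|_2$ converges.
- The normalization of the vector $(\mu_i)_{i\notin J}$ converges to a unit vector $\nu$, provided some $i\notin J$ exists.
- The curves $\{(\lambda e^{-t\mu_i})_{i\in J}:t\in[0,\infty]\}$ converge in Hausdorff distance to a compact subset $\mathcal C$ of the compact metrizable space $[0,\infty]^J$.

Each of these curves is totally ordered for the coordinatewise order, so $\mathcal C$ is too.

Along this subsequence, put
$$Z:=\liminf_\lambda\ \inf_t\bar E(w_M(t),w_0,1).$$
Fatou's lemma gives $\mathbb EZ\le n^2/10$. We will show that $\mathbb EZ\ge n^2/9$.

**Step 3: Limits for a fixed outcome.** Discard the null event on which $\bar\alpha_i^\top g=0$ for some $i\in J$, or $\bar\beta_i^\top\xi=0$ for some $i\notin J$. Fix an outcome with $Z<\infty$.

There are a further subsequence and times $t=t_\lambda$, both depending on the outcome, along which $\bar E(w_M(t),w_0,1)\to Z$. Then $z-g=O(1/\lambda)$, and $w_M(t)$ and the $\eta_i$ are bounded. We may therefore assume that the $\eta_i$ converge and that
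$$w_M(t)\to\bar w=(g,\bar v),\qquad \|\bar w\|_\star^2\le Z.$$
We distinguish three cases, which depend only on the deterministic limits of Step 2.

*Case 1: $\|l_i\|_2\to\infty$ for some $i\notin J$.* With probability $1/4$, both $\lim l_i^\top g/\|l_i\|_2$ and $\bar\beta_i^\top\xi$ are positive. Suppose such an outcome has $Z<\infty$.

The first two terms on the right of (8) form a convex combination of $l_i^\top g$ and $\lambda\beta_i^\top\xi$. Their sum is thus eventually at least a positive constant times $\min(\|l_i\|_2,\lambda)$. The third term is $O(\|l_i\|_2/\lambda)$. This is $o(\|l_i\|_2)$, and it is also $o(\lambda)$ because $\alpha_i\to0$. So $\beta_i^\top v\to\infty$, which contradicts the boundedness of $v$. Hence $Z=\infty$ with probability at least $1/4$.

*Case 2: $\dim\mathcal B\ge2$.* For $i\in J$, we have $\eta_i=\lambda e^{-t\mu_i}(\bar\alpha_i^\top g+o(1))$. So $(\lambda e^{-t\mu_i})_{i\in J}$ converges to some $\chi\in\mathcal C\cap\mathbb R^J$. Let $\pi$ be the orthogonal projection onto $\mathcal B$. Applying $\pi$ to (9) and taking limits gives
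$$\pi\xi=\sqrt d\sum_{i\in J}\chi_i\,(\bar\alpha_i^\top g)\,\pi\bar\beta_i .$$
Thus $\pi\xi$ lies in the image of $\mathcal C\cap\mathbb R^J$ under a linear map that depends only on $g$.

A totally ordered subset of $\mathbb R^J$, with the $\ell_1$ distance, embeds isometrically in $\mathbb R$ through the sum of the coordinates. Its linear images therefore have Lebesgue measure zero in $\mathcal B$. Since $\xi$ is independent of $g$, it follows that $Z=\infty$ almost surely.

*Case 3: $\dim\mathcal B\le1$, and $l_i\to\bar l_i$ for all $i\notin J$.* For $i\notin J$, equation (8) gives
$$\lambda\phi_i\,\big(\beta_i^\top\xi-l_i^\top g/\lambda\big)\to\bar\beta_i^\top\bar v-\bar l_i^\top g .$$
So $\lambda\phi_i$ has a finite limit $\tau_i$. In particular $\phi_i\to0$, and hence $\lambda t\mu_i\to\tau_i$ as well. It follows that $(\tau_i)_{i\notin J}=\sigma\nu$ for some scalar $\sigma$, that is,
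$$\bar\beta_i^\top\bar v=\bar l_i^\top g+\sigma\,\nu_i\,\bar\beta_i^\top\xi\qquad(i\notin J).$$
Define a deterministic linear map $L$ and a subspace $\mathcal V_\xi$ by
$$Lg:=\Big(g,\ \sum_{i\notin J}(\bar l_i^\top g)\bar\beta_i\Big),\qquad \mathcal V_\xi:=\{0\}\times\Big(\mathcal B+\mathbb R\sum_{i\notin J}\nu_i(\bar\beta_i^\top\xi)\bar\beta_i\Big).$$
We have shown that $\bar w\in Lg+\mathcal V_\xi$. Moreover $AL=I_n$, $\mathcal V_\xi\subseteq\ker A$ and $\dim\mathcal V_\xi\le2$.

Fix $\xi$. By Auerbach's lemma, there is a linear projection $R_\xi$ onto $\mathcal V_\xi$ with norm at most $2$ for $\|\cdot\|_\star$. The map $L_\xi:=(I-R_\xi)L$ satisfies $AL_\xi=I_n$. Whenever $Z<\infty$,
$$\|L_\xi g\|_\star^2=\|(I-R_\xi)\bar w\|_\star^2\le9Z,$$
and $\|L_\xi g\|_\star^2\le9Z$ is trivial when $Z=\infty$. By (ii), $\mathbb E_gZ\ge\ell(L_\xi)^2/9\ge n^2/9$ for almost every $\xi$.

In all three cases $\mathbb EZ\ge n^2/9$, which is the desired contradiction. ∎

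## C Proofs of the Remaining Results of Section 3

### C.1 Proof of Corollary 3.2: $\ell_p$ Attacks and Worst-Case Attacks

The second estimate follows from Theorem 3.1 and the bounds of Pisier and Bourgain in Section 2.2. For the first, we recall the standard computation of $K$. By duality, we may assume $\|\cdot\|_\star=\|\cdot\|_q$ with $q\ge2$.

The $i$th coordinate of $Qf(g)$ is a centered Gaussian with variance at most $\mathbb Ef_i^2$. For $q<\infty$, Gaussian moment bounds and the triangle inequality in $\ell_{q/2}$ give
$$\mathbb E\|Qf\|_q^2\le\big(\mathbb E\|Qf\|_q^q\big)^{2/q}\le q\,\big\|(\mathbb Ef_i^2)_i\big\|_{q/2}\le q\,\mathbb E\|f\|_q^2 .$$
If $q>q_0:=2+\log d$, the $\ell_q$ and $\ell_{q_0}$ norms agree within a factor $e$. Thus $K^2\lesssim\min(q,\log(2d))$.

Conversely, $f(g)=(\operatorname{sign}g_i)_{i\le d}$ has $\|f(g)\|_q=d^{1/q}$ and $Qf(g)=c_0g$. The standard estimate $\mathbb E\|g\|_q\asymp d^{1/q}\sqrt{\min(q,\log(2d))}$ gives the matching lower bound. ∎

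### C.2 Proof of Corollary 3.3: Individual Models

For a norm $\mathcal N$ on $\mathbb R^d$, let $\sigma^2:=\mathbb E\,\mathcal N(w_0)^2$. Gaussian concentration, and the small-ball inequality of Latała (1999), give for all $u>0$
$$\mathbb P\big(\mathcal N(w_0)>(1+u)\sigma\big)\le e^{-u^2/2},\qquad \mathbb P\big(\mathcal N(w_0)\le u\sigma\big)\lesssim u .$$
Apply the first inequality to the norm $w_0\mapsto\bar E(w_M(t),w_0,r)^{1/2}$, with $u=\sqrt{2\log(2/\varepsilon)}$. Apply the second to the norm $w_0\mapsto\min_w\bar E(w,w_0,r)^{1/2}$, with $u$ a small absolute multiple of $\varepsilon$. A union bound, (1) and Theorem 3.1(a) finish the proof. ∎

### C.3 Proof of Proposition 3.4: Sub-optimality of Plain GD

Let $a$ be the unit vector with $a_1=1/\sqrt2$ and $a_j=1/\sqrt{2(d-1)}$ for $j\ge2$. Set $\Sigma:=aa^\top+d^{-2}I$ and $\zeta:=a^\top w_0$. The predictor $w=(\sqrt2\,\zeta,0,\dots,0)$ satisfies $a^\top w=\zeta$, so
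$$\mathbb E\,\bar E(w,w_0,r)=d^{-2}\,\mathbb E\|w-w_0\|_2^2+2/d\lesssim1/d .$$
Plain GD has the form $w_I(t)=(\gamma-\gamma')\zeta a+\gamma'w_0$ with $0\le\gamma'\le\gamma\le1$.

For large $d$, with probability at least $1/10$, we have $\zeta\ge1$ and at least $(d-1)/10$ of the indices $j\ge2$ satisfy $(w_0)_j\ge1$. On this event, for every $t$,
$$\|w_I(t)-w_0\|_\Sigma\ge1-\gamma,\qquad r\|w_I(t)\|_1\ge\frac1{\sqrt d}\cdot\frac{d-1}{10}\cdot\frac{\gamma}{\sqrt{2(d-1)}}\gtrsim\gamma .$$
Hence $\inf_tE(w_I(t),w_0,r)\gtrsim1$ on this event, and the claim follows. ∎
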